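# Uniform Eigen-Angles of Token-Space Singular Factors without Isotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Yao observe that the token-space singular factors of trained transformers have nearly uniform eigen-angles, and use this to motivate an isotropic model of attention. A matrix has many singular value decompositions, and their eigen-angles differ. We ask whether any of them can reveal a failure of isotropy.

For $\ell$ exchangeable tokens with an arbitrary law, we prove that with high probability *every* left singular factor has eigen-angle discrepancy $O(\log(2m)/\log\ell)$, where $m$ is the mean multiplicity of the singular values. This order is optimal for all $2\le m\le\ell$. The bound follows from a general theorem: one random row permutation equidistributes the spectra of all unitary matrices in a given linear space of dimension $\ell^{1+o(1)}$.

A typical factor is within Wasserstein distance $O(\log^2\ell/\ell)$ of uniform. For tokens in a fixed order, we give a necessary and sufficient condition for uniformity under random signs. None of the results assumes delocalized singular vectors.

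## 1 Introduction

Self-attention maps a token matrix $X\in\mathbb R^{\ell\times d}$ to scores $S=QK^\top/\sqrt{d_{qk}}$ and then to the attention matrix $\operatorname{softmax}(S)$. The spectrum of attention depends on how the singular vectors of $S$ lie relative to the token axes. Li and Yao (2026) hypothesize that these vectors behave like columns of a Haar orthogonal matrix. To examine the hypothesis, they compute a full decomposition $X=U\Sigma V^\top$ and compare the eigen-angles of $U\in\mathrm O(\ell)$ with the uniform law. They do the same for $S$.

**The diagnostic.** They find close agreement for GPT-2 and ViT. They caution that uniformity is only a necessary condition for Haar behavior, and that it depends on signs and nullspace completions. This dependence can be severe. A symmetric Hadamard factor has only the eigenvalues $\pm1$, yet after most changes of its column signs the eigen-angles are nearly uniform. Even with distinct singular values, there are $2^\ell$ valid factors to choose from. This suggests the following question.

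> Among all singular value decompositions of a token matrix, how far from uniform can the eigen-angles be? In particular, can a well-chosen decomposition expose anisotropic tokens?

**From exchangeability to uniformity.** If the token order is exchangeable, no decomposition can do so unless the singular values have polynomially large multiplicities. This holds even when the decomposition is chosen after seeing the data.

A union bound does not explain this threshold. With multiplicity $m$ there are $e^{\Omega(m\ell)}$ well-separated factors, while a random order has entropy only $\log\ell!$. Such an argument stops at $m\approx\log\ell$, whereas uniformity persists for all $m=\ell^{o(1)}$. Our proof counts the dimension of a space of polynomials in the factor, which is far smaller than the number of factors.

**Main contributions.**

- We determine the worst-case discrepancy over all decompositions of exchangeable data. It has order $\log m/\log\ell$ for $2\le m\le\ell$, and is $O(1/\log\ell)$ for simple singular values (Theorem 1). The upper bound extends to arbitrary linear spaces of matrices (Theorem 2).
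- We show that a typical decomposition of exchangeable data attains the Haar Wasserstein rate up to logarithmic factors. The angular Wasserstein statistic of Li and Yao then has a limit law that does not depend on the data (Theorem 3).
- For a deterministic factor $U$ with random signs, we show that the diagnostic detects exactly the short returns of the Markov chain with transition probabilities $U_{ij}^2$ (Theorem 4).

## 2 Related work

**Haar matrices and their diagnostics.** Diaconis and Shahshahani (1994) studied the traces and eigen-angles of Haar matrices. Meckes and Meckes (2013) proved the Wasserstein bound $O(\sqrt{\log\ell}/\ell)$. Mezzadri (2007) showed that the phase convention of a QR routine visibly changes the eigen-angle distribution of its output. Sepehri (2026) discusses the gap between passing diagnostics and being close to Haar measure for a particular rotation sampler.

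**Less random ensembles.** Anderson and Farrell (2014) showed that random signed permutations and Hadamard matrices can replace Haar matrices in asymptotic freeness. Kunisky (2023) proved related limits for incoherent frames. Both works require entries of size about $\ell^{-1/2}$. Au et al. (2021) treat general permutation-invariant matrices through freeness over the diagonal.

In these results the matrix is fixed before the randomization is applied. To our knowledge, no earlier result is uniform over all sign choices, or over a linear family of unitary matrices. Tanner (2001) proposed that the chain $(|U_{ij}|^2)$ governs the local spectral statistics of $U$ multiplied by random phases. With uniform complex phases the mean eigen-angle law is automatically uniform. With real signs it need not be, and Theorem 4 decides when it is.

**Sources of the techniques.** We use the first-return Schur functions of Bourgain et al. (2014). Bounding a supremum through the dimension of a polynomial space is an idea found in Barvinok (2002) and, in algebraic form, in Shoup and Smolensky (1997). Theorem 3 combines the orthogonality of minors under signed permutations (Marcus et al., 2022) with the conjugate-function approach of Ganelius (1954) to the theorem of Erdős and Turán (1950). The expansion used for Theorem 4 resembles the query recording of Zhandry (2019).

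## 3 Main result

### 3.1 Setup

For a unitary $\ell\times\ell$ matrix $W$ with $\ell\ge2$, let $\nu_W$ be the empirical law of its eigen-angles. Let $\nu_*$ be the uniform law, and define
$$
\operatorname{disc}(W)=\sup_{J\text{ an arc}}|\nu_W(J)-\nu_*(J)|.
$$
When angles are placed in $[-\pi,\pi]$, any mass at the eigenvalue $-1$ is split equally between the endpoints. We write $W_1$ for the Wasserstein distance on this interval. If $\operatorname{disc}(W)\to0$, then the Kolmogorov distance, $W_1$, and the Kullback–Leibler divergence on any fixed set of bins all tend to zero. The letters $c,C$ denote positive absolute constants.

Let $\Gamma=XX^\top$, and let $\Lambda$ be the diagonal matrix of its eigenvalues in decreasing order. The set of left singular factors of $X$ is
$$
\mathcal U(X)=\{U\in\mathrm O(\ell):\Gamma U=U\Lambda\}.
$$
Suppose the distinct eigenvalues of $\Gamma$, including zero, have multiplicities $m_1,\dots,m_q$. Then $\mathcal U(X)$ is a coset of $\mathrm O(m_1)\times\dots\times\mathrm O(m_q)$. The **mean multiplicity** is
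$$
m(X)=\frac1\ell\sum_a m_a^2\in[1,\ell].
$$
A generic matrix with $\ell\le d$ has $m(X)=1$.

**Assumption 1 (Exchangeable tokens).** For every permutation matrix $\Pi$, the matrices $\Pi\Gamma\Pi^\top$ and $\Gamma$ have the same law.

This covers i.i.d. tokens with any distribution, and any fixed collection of tokens listed in random order. It also covers the hidden states and scores that a permutation-equivariant network computes from such inputs. Reordering tokens preserves their geometry and the spectrum of bidirectional attention, so the assumption restricts neither.

### 3.2 Every decomposition

**Theorem 1 (Eigen-angles of every singular factor).**

1. **Uniformity.** Under Assumption 1, with probability at least $1-\exp(-\ell^{9/10})$,
$$
\sup_{U\in\mathcal U(X)}\operatorname{disc}(U)\le C\,\frac{\log(2m(X))}{\log\ell}.
$$
2. **Sharpness.** Let $2\le m=m(\ell)\le\ell$. There are matrices $X\in\mathbb R^{\ell\times\ell}$ satisfying Assumption 1, with $m(X)\le m$, for which the following holds with probability tending to one. Some $U\in\mathcal U(X)$ has the eigenvalue $1$ with multiplicity at least $c\ell\log m/\log\ell$. In particular,
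$$
\operatorname{disc}(U)\ge c\,\frac{\log m}{\log\ell}.
$$

Thus exchangeability and the bound $m(X)\le m$ force all decompositions to have asymptotically uniform eigen-angles if and only if $m=\ell^{o(1)}$.

The upper bound uses only the fact that $\Gamma U=U\Lambda$ is a linear equation whose solution space has dimension $m(X)\ell$.

**Theorem 2 (Randomly permuted linear spaces).** Let $m\ge1$, and let $\mathcal L\subset\mathbb C^{\ell\times\ell}$ be a deterministic linear subspace of dimension at most $m\ell$. Let $\Pi$ be a uniformly random permutation matrix, and put $\varepsilon=\log(2m)/\log\ell$. With probability at least $1-\exp(-\ell^{9/10})$, the following hold simultaneously for all unitary $U\in\mathcal L$.

1. **Local law.** Whenever $1-|z|\ge C\varepsilon$,
$$
\frac1\ell\sum_{i=1}^\ell\left|\big[(I-z\Pi U)^{-1}\big]_{ii}-1\right|\le C\left(\frac{\varepsilon}{1-|z|}\right)^2.
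$$
2. **Discrepancy.** $\operatorname{disc}(\Pi U)\le C\varepsilon$.

Theorem 2 also covers inexact decompositions that mix nearby singular vectors. If $U_0$ is one factor, the matrices $U_0B$ with $B_{ij}=0$ for $|i-j|>w$ form a space to which the theorem applies with $m=2w+1$.

**Remark 1 (Low-rank scores).** At fixed head dimension, scores lie at the opposite extreme, with $m(S)\sim\ell$. Given any $O\in\mathrm O(\ell)$, a product of at most $d_{qk}$ reflections maps the first $\operatorname{rank}(S)$ columns of $O$ to the leading left singular vectors of $S$. Hence some $U\in\mathcal U(S)$ has $\operatorname{rank}(U-O)\le d_{qk}$. Interlacing for the Hermitian parts of $e^{i\alpha}U$ and $e^{i\alpha}O$ gives
$$
|\nu_U(J)-\nu_O(J)|\le 2d_{qk}/\ell
$$
on every arc. The nullspace completion can therefore produce any symmetric limiting law, whatever the scores are.

### 3.3 A typical decomposition

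A **uniform factor** of $X$ is a sample from the invariant probability measure on the coset $\mathcal U(X)$. When $m(X)=1$, this amounts to choosing independent fair column signs.

**Theorem 3 (Eigen-angles of a uniform factor).** Under Assumption 1, a uniform factor $U$ has the following properties.

1. **Rigidity.**
$$
\mathbb E\,W_1(\nu_U,\nu_*)\le C\frac{\log^2\ell}{\ell},
\qquad
\mathbb E\operatorname{disc}(U)\le C\sqrt{\frac{\log\ell}{\ell}}.
$$
2. **Two-sample statistic.** Let $\widehat W_1$ be the $W_1$ distance from $\nu_U$ to the empirical law of $\ell$ independent uniform angles. With $\beta$ a standard Brownian bridge,
$$
\sqrt\ell\,\widehat W_1\ \Rightarrow\ 2\pi\int_0^1|\beta(x)|\,dx,
\qquad
\mathbb E\widehat W_1\sim\frac{\pi^{3/2}}{\sqrt{8\ell}}.
$$

Every measure with at most $\ell+1$ atoms has $W_1$ distance at least $c/\ell$ from $\nu_*$. The Wasserstein bound is therefore optimal up to its logarithmic factor.

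### 3.4 Exchangeable versus ordered tokens

When the token order is fixed, the diagnostic can detect some structure. The next result identifies that structure exactly.

**Theorem 4 (Ordered tokens).** Let $U=U_\ell\in\mathrm O(\ell)$ be deterministic, and let $D$ be a diagonal matrix of independent fair signs. Define $P_{ij}=U_{ij}^2$ and $p_k=\ell^{-1}\operatorname{tr}P^k$.

1. **Criterion.** $\operatorname{disc}(UD)\to0$ in probability if and only if $p_k\to0$ for every fixed $k\ge1$.
2. **First obstruction.** If $p_k\to0$ for all $1\le k<g$, then
$$
\ell^{-1}\mathbb E\operatorname{tr}(UD)^{2g}=p_g+o(1).
$$

The matrix $P$ is doubly stochastic, and $p_k$ is its mean $k$-step return probability. Since $p_k\le\max_{i,j}U_{ij}^2$, every factor with uniformly small entries passes the test, including the discrete sine and cosine bases. A single long cyclic permutation, whose columns are completely localized, passes as well.

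## 4 Comparison with reported experiments

We ran no new experiments. The angular Wasserstein statistic of Li and Yao is $\widehat W_1$, and they note that it contains reference sampling noise. The table compares their reported means for score factors with the expression in Theorem 3, which has no fitted parameter.

| Model | Length $\ell$ | Reported mean | $\pi^{3/2}/\sqrt{8\ell}$ |
|---|---|---|---|
| GPT-2 | 17–64 | 0.31 | 0.477 to 0.246 |
| GPT-2 | 385–471 | 0.10 | 0.100 to 0.091 |
| ViT | 577 | 0.08 | 0.082 |

Their tokens are in natural order and their factors come from a numerical routine, so Theorem 3 does not apply literally. The comparison shows that the reported values, including their decrease with length, agree with the limit shared by all exchangeable token laws.

## 5 Conclusion

For exchangeable tokens with subpolynomial singular-value multiplicities, every singular factor has asymptotically uniform eigen-angles. This condition on the multiplicities cannot be weakened. Evidence for isotropy must therefore come from other statistics, such as the distribution of the entries of the leading singular vectors.

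Two rates remain open. We have not proved that $1/\log\ell$ is optimal when all singular values are simple, and we suspect that a power of $\ell$ is correct there. We also do not know whether $\log^2\ell$ in Theorem 3 can be replaced by the Haar factor $\sqrt{\log\ell}$.

## A Scope of the diagnostic

Our results concern the diagnostic and leave the theorems of Li and Yao on their canonical model unaffected. They do show that the diagnostic, even together with the score singular values, cannot decide whether attention degenerates.

Let $\Sigma$ be diagonal with distinct entries in $[2\log\ell,3\log\ell]$. Let $H$ be orthogonal with entries $O(\ell^{-1/2})$, for example the discrete cosine matrix. For a uniform permutation $\Pi$, put
$$
S_1=\Pi\Sigma\Pi^\top,\qquad S_2=\Pi H\Sigma\Pi^\top.
$$
These matrices have the same singular values. By Theorem 1, all their left and right factors have discrepancy $O(1/\log\ell)$ with high probability.

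The diagonal entries of $\operatorname{softmax}(S_1)$ are at least $1-1/\ell$. Hence $\|\operatorname{softmax}(S_1)-I\|_{\mathrm F}\to0$, and its singular-value law tends to $\delta_1$. The entries of $S_2$ tend uniformly to zero. Hence $\|\operatorname{softmax}(S_2)\|_{\mathrm F}=O(1)$, and its singular-value law tends to $\delta_0$.

## B Proofs of main results

### B.1 Proof of Theorem 1

**Uniformity.** Let $\Pi$ be a uniform permutation independent of $\Gamma$. By Assumption 1, we may replace $\Gamma$ by $\Pi\Gamma\Pi^\top$. This preserves $m(X)$ and replaces $\mathcal U(X)$ by $\Pi\,\mathcal U(X)$. Condition on $\Gamma$ and apply Theorem 2, proved in B.2, to
$$
\mathcal L=\{Y\in\mathbb C^{\ell\times\ell}:\Gamma Y=Y\Lambda\},\qquad \dim\mathcal L=\sum_a m_a^2.
$$

**Sharpness.** Take $\ell$ large, and set
$$
M_0=625,\qquad M=\max\{M_0,\lfloor\min(m,\sqrt\ell)\rfloor\},\qquad n=\lfloor\ell/(M_0M)\rfloor.
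$$
Let $\Sigma$ be a positive, nonincreasing diagonal matrix with $n$ blocks of $M$ equal entries and no other ties. Put $X=\Pi\Sigma$, where $\Pi e_x=e_{\pi(x)}$ for a uniform permutation $\pi$. Then Assumption 1 holds, and $m(X)\le1+M/M_0\le m$.

For every permutation $b$ acting within the blocks, the permutation matrix of $\pi\circ b$ belongs to $\mathcal U(X)$. The multiplicity of its eigenvalue $1$ is its number of cycles.

Let $\Omega$ be the union of the blocks. The first-return map $\pi'$ of $\pi$ to $\Omega$ is a uniform permutation of $\Omega$. Form a directed multigraph on the $n$ blocks, with an edge from the block of $x$ to the block of $\pi'(x)$ for each $x\in\Omega$. All in-degrees and out-degrees equal $M$.

Given edge-disjoint directed cycles, set $b(\pi'(x))=x'$ whenever edge $x'$ follows edge $x$ on a cycle, and extend $b$ within the blocks. Each of the given cycles then yields a separate cycle of $\pi\circ b$. It suffices to find $c\ell\log M/\log\ell$ edge-disjoint cycles.

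**Step 1: expansion.** Fix $\alpha=2^{-161}$ and put $s=2\lfloor\alpha n\rfloor$. With probability tending to one, the following hold.

- (a) If $1\le|A|\le n/2$ and $|A'|\le\min(\sqrt M|A|,n/2)$, then fewer than $0.9M|A|$ edges go from $A$ to $A'$. The same holds with directions reversed.
- (b) Every set of $s$ vertices contains fewer than $Ms/40$ edges.

For (a), write $a=|A|$. We may take $|A'|=a'=\lfloor\min(\sqrt M a,n/2)\rfloor$. Put $p=a'/n\le1/2$. Any $j$ specified edges all end in $A'$ with probability at most $p^j$. A fixed pair $(A,A')$ therefore fails with probability at most
$$
\binom{Ma}{\lceil0.9Ma\rceil}p^{0.9Ma}\le2^{Ma/2}p^{0.9Ma}\le p^{0.4Ma}.
$$
There are at most $(e/p)^{2a'}\le p^{-5\sqrt M a}$ pairs. Since $M\ge625$, the failure probability in each direction is at most
$$
\sum_{a\ge1}\min\{1/2,\sqrt M a/n\}^{Ma/5}.
$$
This tends to zero by dominated convergence, because $\sqrt M/n\to0$. The failure probability in (b) is at most
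$$
\binom ns2^{Ms}(s/n)^{Ms/40}\le(e2^{-M})^s\to0.
$$

**Step 2: removing short cycles.** Assume (a) and (b). Suppose that cycles with at most $Ms/40$ edges in total have been removed. Each vertex has lost equally many incoming and outgoing edges. At most $s/2$ vertices have lost more than $M/20$ outgoing edges; put these in a set $Z$.

Repeatedly add to $Z$ any vertex that has more than $M/20$ edges to $Z$, or more than $M/20$ edges from $Z$. By (b), this process stops before $|Z|=s$. After $Z$ and the removed edges are deleted, all remaining in-degrees and out-degrees are at least $0.9M$.

Start from a remaining vertex and take successive out-neighborhoods. By (a), one of them has more than $n/2$ vertices within $1+2\log n/\log M$ steps. The same is true of in-neighborhoods. These two large sets intersect, so there is a directed cycle of length at most
$$
2+4\log n/\log M\le6\log\ell/\log M.
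$$
We can thus keep removing cycles of at most this length until more than $Ms/40\ge c\ell$ edges have been used. Since $\log M\ge c\log m$, the claim follows. ∎

### B.2 Proof of Theorem 2

Put $\eta_0=120\varepsilon$ and $N=\dim\mathcal L$. By enlarging $C$, we may assume that $\ell$ is large and $\eta_0\le1/4$. Let $\mathcal K$ be the compact set of unitary matrices in $\mathcal L$, which we may assume is nonempty.

For $U\in\mathcal K$, write $W=\Pi U$, with $W_{ij}=U_{\pi(i),j}$ for a uniform permutation $\pi$. For $|z|<1$ and $R\subset[\ell]$ with complement $T$, define
$$
G(z)=(I-zW)^{-1},\qquad f_i(z)=1-\frac1{G_{ii}(z)},
$$
$$
F_R(z)=zW_{RR}+z^2W_{RT}(I-zW_{TT})^{-1}W_{TR}.
$$
The matrix $F_R$ is the generating function of first returns to $R$. Its basic properties are collected in Lemma 1 of Appendix C.

**Step 1: simultaneous returns are unlikely.** For $|R|=r$, let
$$
\Phi_R(z;U)=\prod_{i\in R}F_R(z)_{ii}=\sum_{n\ge0}z^n\phi_{R,n}(U).
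$$
For each $\pi$, the coefficient $\phi_{R,n}$ is a homogeneous polynomial of degree $n$ in $U$. Lemma 1 gives $|\Phi_R|\le1$, so $|\phi_{R,n}|\le1$ on $\mathcal K$.

Fix $U$ and $z$, and condition on $\pi|_T$. This fixes $W_{TT}$, $W_{TR}$ and the set $\pi(R)$. The matrix $F_R(z)$ is then a fixed contraction $B$ with its rows permuted uniformly. Hence
$$
\mathbb E\big[|\Phi_R|^2\bigm|\pi|_T\big]
=\frac1{r!}\sum_\sigma\prod_i|B_{\sigma(i),i}|^2
\le\frac1{r!}\prod_i\sum_j|B_{ji}|^2\le\frac1{r!}.
$$
Apply Parseval's identity on circles whose radii tend to one. This gives
$$
\mathbb E|\phi_{R,n}(U)|\le(r!)^{-1/2}\qquad(U\in\mathcal K,\ n\ge0).\tag{1}
$$

**Step 2: uniformity over $\mathcal K$.** The spaces of homogeneous polynomials on $\mathcal L$ of degrees $0,\dots,L$ have total dimension $\binom{N+L}{L}$. Let $L(r)$ be the largest $L$ for which this is at most $\ell^{r/10}$, and set
$$
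Y_r=\sum_{|R|=r}\ \sum_{n\le L(r)}\ \sup_{U\in\mathcal K}|\phi_{R,n}(U)|.
$$
For $\ell^{9/10}\le r\le\ell$, Lemma 2 and (1) yield
$$
\mathbb EY_r\le\Big(\frac{e\ell}r\Big)^r\ell^{r/10}\Big(\frac er\Big)^{r/2}\le\big(e^{3/2}\ell^{-1/4}\big)^r.
$$
By Markov's inequality and a sum over $r$, with probability at least $1-\exp(-\ell^{9/10})$,
$$
Y_r\le\ell^{-r/10}\qquad\text{for all }\ell^{9/10}\le r\le\ell.\tag{2}
$$
The rest of the proof is deterministic. Assume (2) and fix any $U\in\mathcal K$.

**Step 3: every set of a suitable size contains a small return.** Let $\eta=1-|z|=t\eta_0$, where $1\le t\le1/\eta_0$. Note that $1/\eta_0\le(\log\ell)/10$. Choose
$$
r=\lceil\eta_0\ell t^{-6}\rceil,\qquad x=\frac r{\eta_0\sqrt t},\qquad L=\lfloor x\rfloor.
$$
Then $r\ge\ell\eta_0^7\ge\ell^{9/10}$ and $N/x\le mt^7$. Since $\log(2emt^7)\le12\sqrt t\log(2m)$,
$$
\log\binom{N+L}{L}\le x\log\big(e(1+N/x)\big)\le\frac{12r\log(2m)}{\eta_0}=\frac r{10}\log\ell.
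$$
Thus $L\le L(r)$. Use (2) for the terms of degree at most $L$, and $|\phi_{R,n}|\le1$ for the others. For every $R$ of size $r$ we obtain
$$
|\Phi_R(z;U)|\le\ell^{-r/10}+\eta^{-1}e^{-r\sqrt t}\le\big(2e^{-\sqrt t}\big)^r.
$$
Hence there is an absolute constant $t_0$ such that, for $t\ge t_0$,
$$
\min_{i\in R}|F_R(z)_{ii}|\le\tfrac12t^{-2}\qquad\text{whenever }|R|=r.\tag{3}
$$

**Step 4: from sets to single tokens.** Let $\mathcal B=\{i:|f_i(z)|\ge t^{-2}\}$ and $b=|\mathcal B|$. We claim that
$$
b\le C\ell t^{-3}.\tag{4}
$$
This is immediate if $t<t_0$ or $b<2r$. Otherwise put $w_{ij}=|G_{ij}/G_{ii}|^2$. Lemma 1 gives $\sum_jw_{ij}\le1/\eta$.

Averaging over the subsets of $\mathcal B$ of size $2r$, we find one on which $\sum_{i\ne j}w_{ij}\le4r^2/(b\eta)$. Keep the $r$ indices with the smallest off-diagonal row sums in this subset, and call this set $R$. Lemma 1 now gives
$$
|f_i(z)-F_R(z)_{ii}|^2\le\sum_{j\in R\setminus\{i\}}w_{ij}\le\frac{4r}{b\eta}\qquad(i\in R).
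$$
By (3), the left side is at least $t^{-4}/4$ for some $i\in R$. Therefore $b\le16rt^4/\eta\le32\ell t^{-3}$, which proves (4).

**Step 5: the local law.** It remains to control the exceptional tokens, for which $G_{ii}$ may be large. The function
$$
H_i=2G_{ii}-1=\frac{1+f_i}{1-f_i}
$$
has positive real part. The Schwarz–Pick inequality gives $|H_i'(z)|\le2|H_i(z)|/(1-|z|^2)$. Integrating along a ray, we get
$$
|H_i((1-\eta)e^{i\theta})|\le\frac{2\eta'}\eta\,|H_i((1-\eta')e^{i\theta})|\qquad(0<\eta\le\eta'\le1).\tag{5}
$$

Take $z=(1-\eta)e^{i\theta}$ with $\eta=t\eta_0$ and $t\ge2$. Let $j(i)$ be the least $j\ge0$ for which $|f_i|\le1/2$ at the point $(1-\min\{2^j\eta,1\})e^{i\theta}$. It exists because $f_i(0)=0$.

If $j(i)=0$, then $|G_{ii}(z)-1|\le2|f_i(z)|\le1$. By (4), these indices contribute at most $C\ell t^{-2}$ to $\sum_i|G_{ii}(z)-1|$.

If $j(i)=j\ge1$, then $|H_i|\le3$ at the $j$th point, and (5) gives $|G_{ii}(z)-1|\le4\cdot2^j$. Applying (4) at the preceding point shows that there are at most $C\ell(2^{j-1}t)^{-3}$ such indices. Summing over $j$ yields
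$$
\frac1\ell\sum_i|G_{ii}(z)-1|\le Ct^{-2}+Ct^{-3}\sum_{j\ge1}4^{-j}\le Ct^{-2}.
$$
This is the local law. Lemma 3 converts it into $\operatorname{disc}(W)\le C\eta_0$. ∎

### B.3 Proof of Theorem 3

**Rigidity.** By Assumption 1 and the invariance of the coset measure, $U$ has the same law as $\Pi UD$. Here the uniform permutation $\Pi$ and the fair signs $D=\operatorname{diag}(d_i)$ are independent of each other and of $U$. Expansion in principal minors gives
$$
\chi(z):=\det(I-z\Pi UD)=\sum_{R\subset[\ell]}(-z)^{|R|}\det\big((\Pi U)_{RR}\big)\prod_{i\in R}d_i.
$$
The sign monomials are orthonormal. By the Cauchy–Binet formula, the squared minors of $U$ with column set $R$ sum to one. The row set selected by $\Pi$ is uniform, so for $|z|=1$,
$$
\mathbb E|\chi(z)|^2=\sum_R\binom\ell{|R|}^{-1}=\ell+1.
$$

Let $h=\log|\chi|$ on the unit circle, which we equip with normalized Lebesgue measure. All zeros of $\chi$ lie on the circle and $\chi(0)=1$, so $\int h=0$. Jensen's inequality gives
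$$
\mathbb E\|h\|_1=2\,\mathbb E\!\int h_+\le\mathbb E\!\int\log(1+|\chi|^2)\le\log(\ell+2).\tag{6}
$$

Let $\Delta$ be the function defined in the proof of Lemma 3, for the measure $\nu_{\Pi UD}$. Its Fourier series shows that $\pi\ell\Delta(\theta)=\operatorname{Im}\log\chi(e^{-i\theta})$ almost everywhere. Up to reflection, this is the conjugate function $\widetilde h$. Kolmogorov's inequality states that $\{|\widetilde h|>y\}$ has measure at most $C\|h\|_1/y$ for every $h\in L^1$ and $y>0$ (Katznelson, 2004, Chapter III). Since $|\Delta|\le1$,
$$
\pi\ell\|\Delta\|_1\le1+C\|h\|_1\log(\pi\ell).
$$
The eigen-angle law is symmetric, so on $(-\pi,\pi)$ the function $\Delta$ is the difference between its distribution function and the uniform one. Thus $W_1=2\pi\|\Delta\|_1$, and (6) proves the first bound.

For the second bound, put $a=\sup|\Delta|$. The function $\Delta(\theta)+\theta/2\pi$ is nondecreasing, so $|\Delta|>a/2$ on a set of measure at least $a/4$. Kolmogorov's inequality gives $a^2\le C\|h\|_1/\ell$. Now use $\operatorname{disc}\le2a$ and (6).

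**Two-sample statistic.** By the triangle inequality and the first part, replacing $\nu_U$ by $\nu_*$ changes $\sqrt\ell\,\widehat W_1$ by $o(1)$ in $L^1$. The resulting variable is
$$
2\pi\int_0^1\sqrt\ell\,|E_\ell(x)-x|\,dx,
$$
where $E_\ell$ is the empirical distribution function of a uniform sample. Donsker's theorem gives the limit in law. The second moments are bounded, so the means converge to
$$
2\pi\int_0^1\sqrt{2x(1-x)/\pi}\,dx=\frac{\pi^{3/2}}{\sqrt8}.\qquad∎
$$

### B.4 Proof of Theorem 4

Write $W=UD$, $\tau=\ell^{-1}\mathbb E\operatorname{tr}$ and $\|Y\|_2^2=\tau(Y^\top Y)$. A walk $(i_0,\dots,i_k)$ has amplitude $\omega=\prod_{s<k}U_{i_{s+1},i_s}$. It contributes $\omega\prod_{s<k}d_{i_s}$ to $(W^k)_{i_k,i_0}$. The weights $\omega^2/\ell$ are the law of a stationary Markov chain, in which $\Pr(i_{s+j}=i_s)=p_j$.

**Step 1: walks without repetition.** Let $Y_k$ be the part of $W^k$ coming from walks with $i_0,\dots,i_{k-1}$ distinct. Split $Y_k=Y_k'+E_k$, where $Y_k'$ contains the walks for which $i_k$ is also new. Then $Y_1=W$ and $Y_{k+1}=WY_k'$.

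At most $k!$ of these walks share both endpoints and the same sign monomial. Orthogonality and the Cauchy–Schwarz inequality give
$$
\|E_k\|_2^2\le k!\,(p_1+\dots+p_k).\tag{7}
$$
Since $W$ is orthogonal, $\|W^{k+1}-Y_{k+1}\|_2\le\|W^k-Y_k\|_2+\|E_k\|_2$. Consequently,
$$
\|W^g-Y_g\|_2\to0\qquad\text{if }p_k\to0\text{ for all }k<g.\tag{8}
$$

**Step 2: sufficiency.** Suppose every $p_k$ tends to zero. Since $\mathbb EY_k=0$, (8) gives $\tau(W^k)\to0$ for all $k\ge1$. Flipping one sign changes $\operatorname{tr}W^k$ by at most $2k$. The Efron–Stein inequality gives $\operatorname{Var}(\ell^{-1}\operatorname{tr}W^k)\le k^2/\ell$. All nonconstant Fourier coefficients of $\nu_W$ therefore tend to zero in probability, and so does $\operatorname{disc}(W)$.

**Step 3: the first obstruction.** Suppose $p_k\to0$ for $k<g$. Let $B$ be the diagonal part of $Y_g$, which comes from the walks with $i_g=i_0$. The other walks in $E_g$ contain a return in fewer than $g$ steps. The argument for (7) gives $\|E_g-B\|_2\to0$.

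Every sign monomial in $(Y_g')_{ji}$ contains $d_i$ and omits $d_j$, so $\tau((Y_g')^2)=0$. Also $\tau(BY_g')=0$, because $Y_g'$ has zero diagonal. With (8), this gives
$$
\tau(W^{2g})=\tau(B^2)+o(1).
$$
Now $\tau(B^2)=\ell^{-1}\sum\omega\omega'$, where the sum is over pairs of rooted simple directed $g$-cycles with the same root and vertex set. Identical pairs contribute $p_g+o(1)$, since any other closed walk of length $g$ contains a shorter return.

For distinct pairs, fix $\delta\in(0,1)$ and call an edge *heavy* if its transition probability exceeds $\delta$. Closed $g$-walks that contain a nonheavy edge have total weight $\ell^{-1}\sum\omega^2\le g\delta$. By Cauchy–Schwarz, pairs involving such an edge contribute at most $2g!\sqrt{g\delta}$ in absolute value.

In each remaining pair, the second cycle contains a chord of the first. This chord closes a heavy directed cycle of length less than $g$. At most $\delta^{-g}\ell\sum_{k<g}p_k=o(\ell)$ vertices lie on such cycles, and each vertex lies on at most $\delta^{-g}$ heavy $g$-cycles. These pairs therefore contribute $o(1)$.

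Letting $\ell\to\infty$ and then $\delta\to0$ proves $\tau(W^{2g})=p_g+o(1)$.

Finally, if $\operatorname{disc}(W)\to0$ in probability, then $\tau(W^{2g})\to0$ for every $g$. Induction on $g$ gives $p_g\to0$ for every $g$, which proves necessity. ∎

## C Auxiliary lemmas

**Lemma 1 (Return matrices).** Let $W$ be unitary and $|z|<1$. Define $G$, $f_i$ and $F_R$ as in B.2. Then $\operatorname{Re}G_{ii}>1/2$, $\|F_R\|_{\mathrm{op}}\le1$, and
$$
\sum_j\left|\frac{G_{ij}}{G_{ii}}\right|^2\le\frac1{1-|z|^2},
\qquad
|f_i-(F_R)_{ii}|^2\le\sum_{j\in R\setminus\{i\}}\left|\frac{G_{ij}}{G_{ii}}\right|^2\quad(i\in R).
$$

*Proof.* Unitarity gives $G+G^*-I=(1-|z|^2)GG^*$. Its diagonal entries satisfy
$$
0<(1-|z|^2)\sum_j|G_{ij}|^2=2\operatorname{Re}G_{ii}-1\le|G_{ii}|^2.
$$
This proves the claim on the real part and the first displayed bound.

For $v\in\mathbb C^R$, set $y=z(I-zW_{TT})^{-1}W_{TR}v$. Then $zW$ maps $(v,y)$ to $(F_Rv,y)$. Comparing norms gives $\|F_Rv\|\le\|v\|$.

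The Schur complement formula gives $G_{RR}(I-F_R)=I$. Dividing its $(i,i)$ entry by $G_{ii}$ yields
$$
f_i-(F_R)_{ii}=\sum_{j\in R\setminus\{i\}}\frac{G_{ij}}{G_{ii}}(F_R)_{ji}.
$$
The columns of $F_R$ have norm at most one, so Cauchy–Schwarz finishes the proof. ∎

**Lemma 2 (Supremum in a finite-dimensional space).** Let $\mathcal V$ be a $q$-dimensional space of continuous complex functions on a compact set $\mathcal K$. Every random element $\phi$ of $\mathcal V$ satisfies
$$
\mathbb E\sup_{x\in\mathcal K}|\phi(x)|\le q\sup_{x\in\mathcal K}\mathbb E|\phi(x)|.
$$

*Proof.* Fix a basis $v_1,\dots,v_q$. Choose $x_1,\dots,x_q\in\mathcal K$ to maximize $|\det(v_a(x_b))|$. The maximum is positive by linear independence. Cramer's rule gives $\phi(x)=\sum_b\lambda_b(x)\phi(x_b)$ for every $\phi\in\mathcal V$, and maximality gives $|\lambda_b(x)|\le1$. The points $x_b$ are deterministic, so the claim follows by taking expectations. ∎

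**Lemma 3 (Smoothing inequality).** Let $\nu$ be a probability measure on the circle, and put $s(z)=\int(1-ze^{i\theta})^{-1}d\nu(\theta)-1$. Let $0<\eta_0\le1/4$. Suppose that
$$
|s(z)|\le K\eta_0^2/(1-|z|)^2\qquad\text{for }|z|\le1-2\eta_0.
$$
Then $|\nu(J)-\nu_*(J)|\le C(1+K)\eta_0$ for every arc $J$.

*Proof.* Write $\widehat\nu_k=\int e^{ik\theta}d\nu$. Let $\Delta$ be the right-continuous periodic primitive of $\nu-\nu_*$ with mean zero. Its Fourier series is
$$
\Delta(\theta)\sim-\frac1\pi\operatorname{Im}\sum_{k\ge1}\frac{\widehat\nu_k}{k}e^{-ik\theta}.
$$
Since $s(z)=\sum_{k\ge1}\widehat\nu_kz^k$, the Poisson integral of $\Delta$ at radius $1-2\eta_0$ is bounded in absolute value by
$$
\frac1\pi\int_0^{1-2\eta_0}\max_{|z|=\rho}\left|\frac{s(z)}z\right|d\rho\le CK\eta_0.
$$
For $\rho\le1/2$ we used the maximum principle for $s(z)/z$.

Put $a=\sup|\Delta|$. The Poisson kernel at this radius has mass at least $3/4$ within distance $u=C\eta_0$ of its center. The function $\Delta(\theta)+\theta/2\pi$ is nondecreasing. Hence, for every $a'<a$, there is an interval of length $2u$ on which either $\Delta\ge a'-u/\pi$ or $\Delta\le-a'+u/\pi$.

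Evaluate the Poisson integral at the center of this interval and let $a'\uparrow a$. This gives $a/2-u/\pi\le CK\eta_0$. The discrepancy on any arc is at most $2a$, which proves the lemma. ∎
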